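# Increase of the effective central charge under measurement-induced RG flow: exact counterexamples to a general $c_{\rm eff}$ theorem and a general $g_{\rm eff}$ theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective central charge $c_{\rm eff}$ governs the universal finite-size term in the Shannon entropy of a measurement record. Patil and Ludwig showed, using replicas, that it decreases along renormalization group (RG) flows driven by the strength of commuting measurements. They raised the possibility of a more general theorem that would also cover monitored quantum dynamics. We show that no such general theorem holds.

We solve a family of critical $(1+1)D$ monitored circuits built from Bell measurements, taking as input the known density of percolation loops on a cylinder. At the fixed points, $c_{\rm eff}=\frac{5\sqrt3}{2\pi}\int|{\rm Tr}\,g|^2\ln|{\rm Tr}\,g|^2\,dg$, where the integral is over a compact group of gates. For qubits, a relevant perturbation of the gates multiplies $c_{\rm eff}$ by exactly $5/4$. For suitable larger sites, $c_{\rm eff}$ increases when projective or arbitrarily weak measurements are switched on, by a factor that is unbounded as the local dimension grows.

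If the local dimension is unrestricted, the values of $c_{\rm eff}$ along a cascade of flows can approximate any finite sequence of positive numbers, both in circuits and in classical Bayesian inference. On a measured dimer chain, the same construction makes the effective boundary entropy $\ln g_{\rm eff}$ increase. All of these flows start at fixed points that are already measured, and they lie outside the hypotheses of the existing theorems.

## I. Introduction

At a critical point dominated by measurements, the Shannon entropy of the measurement record takes the place of the free energy. On a long cylinder of circumference $L$, its density behaves as [1,2]

$$f(L)=f(\infty)-\frac{\pi\,(c_{\rm eff}-c)}{6L^2}+o(L^{-2}).\tag{1}$$

Here $c$ is the central charge of the outcome-averaged theory, which is zero for every model in this paper. In replica language, $c_{\rm eff}$ is the derivative at $R=1$ of the central charge of the $R$-replica theory [1,3]. There is an analogue for one round of measurements on a one-dimensional state of length $L$ [4]:

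$$S(L)={\rm const}\times L-s_{\rm eff}+o(1),\qquad s_{\rm eff}=\ln g_{\rm eff}.\tag{2}$$

In unitary theories, the central charge and the boundary entropy decrease under RG flow [5,6]. Patil and Ludwig [7] obtained the same conclusion for $c_{\rm eff}$ and $g_{\rm eff}$ when an unmeasured critical point is weakly measured. They later extended it to flows between any two fixed points, provided the flow is triggered by changing the strength of a commuting measurement [8] (see also [9]).

Ref. [7] also pointed to two flows outside its setting along which $c_{\rm eff}$ is found numerically to decrease. One runs from percolation to the Nishimori point [10], and the other from percolation to the entanglement transition of Haar-random circuits [1]. This suggests that the Born rule alone might force $c_{\rm eff}$ to decrease, as unitarity does for $c$. Such a theorem would order the fixed points of monitored quantum dynamics.

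In this paper we show that the Born rule does not have this consequence. We construct local circuits with a coupling $\epsilon$ and define

$$C(L;\epsilon)=\frac{6L^2}{\pi}\big[f(\infty;\epsilon)-f(L;\epsilon)\big],\qquad 
c_{\rm UV}=\lim_{L\to\infty}\lim_{\epsilon\to0}C(L;\epsilon),\qquad 
c_{\rm IR}=\lim_{L\to\infty}C(L;\epsilon).\tag{3}$$

Here $L$ is even. In each of our flows these limits exist, $c_{\rm UV}$ is the effective central charge at $\epsilon=0$, and $c_{\rm IR}$ is the same for all $0<\epsilon<1$. Throughout, $\kappa=5\sqrt3/(2\pi)$ and $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 1.** *The circuits of Sec. II have the following flows.*

*(a) Take one qubit per site, with random gates from the tetrahedral group, and replace a fraction $\epsilon$ of the gates by random Clifford gates. Then*

$$\boxed{c_{\rm UV}=\tfrac23\kappa\ln2\approx0.637,\qquad c_{\rm IR}=\tfrac56\kappa\ln2\approx0.796.}\tag{4}$$

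*If the replacements are Haar-random, then $c_{\rm IR}=\kappa/2\approx0.689$.*

*(b) For each prime $p\ge5$ there is a circuit with $(p-1)/2$ qubits per site and $c_{\rm UV}=(1-1/p)\kappa\ln2$. Adding the on-site projective measurements of Sec. III B at rate $\epsilon$ gives $c_{\rm IR}\ge(H_{p-1}-2)\kappa\ln2$. For $p=5$, one has exactly $c_{\rm UV}=\frac45\kappa\ln2$ and $c_{\rm IR}=\frac56\kappa\ln2$.*

*(c) Adding instead the on-site weak measurements of Sec. III C, with strength $\epsilon$, gives $c_{\rm IR}\ge\kappa\big[\frac14(H_{p-1}-1)-\ln2\big]$.*

*In both (b) and (c), $c_{\rm IR}/c_{\rm UV}\to\infty$ as $p\to\infty$.*

The second result rules out any weaker inequality that is continuous in the values of $c_{\rm eff}$ and independent of the local dimension.

**Theorem 2.** *Let $c_0,\dots,c_k$ and $\eta$ be positive. For some finite local dimension there are $k+1$ fixed-point circuits, each flowing to the next under a perturbation of the gates, whose effective central charges are within $\eta$ of $c_0,\dots,c_k$. The same holds for classical Bayesian inference on independent uniform spins, with flows driven by a change of the measured observables.*

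**Theorem 3.** *Each circuit flow above has a counterpart for on-site measurements of a ring of Bell pairs, with $s_{\rm eff}=c_{\rm eff}/\kappa$ at both ends. In particular, $g_{\rm eff}$ can increase.*

These results do not contradict Refs. [7,8]. They show that neither restriction in Ref. [8] can be dropped. In Theorem 1(b,c) the flow is driven by a measurement rate or strength, but the measurements do not commute. In the classical part of Theorem 2 they commute, but the flow is not a change of strength.

Increases of other "effective central charges" are known. They occur for quenched disorder, where $R\to0$ [11], and for the entanglement coefficient at infinite-randomness fixed points [12]. Neither concerns the entropy of a Born-distributed record.

Our construction uses three earlier ideas: the mapping of measurement-only circuits to loop models [13], the dark subspaces of quantum trajectories and the compact groups acting on them [14], and braiding by measurement [15]. We combine them by making the loops carry a group element whose distribution flows while the loop geometry stays fixed.

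The proofs use no replica limit. They rely on two published facts about the $O(1)$ dense loop model on the square lattice, whose loops are the hulls of critical bond percolation.

**Inputs**

1. On an infinite cylinder of even circumference $L$, with its axis along a lattice direction, the mean number of loops per vertex is
$$\nu(L)=\frac{3\sqrt3-5}{2}+\frac{5}{4\sqrt3\,L^2}+O(L^{-4}).\tag{5}$$
This is the sum of Eqs. (2) and (4) of Povolotsky's Bethe-ansatz solution [16]. The coefficient was predicted in Ref. [17].

2. In the plane, all loops are finite. The mean number of loops that meet a box of side $n$ and leave the concentric box of side $3n$ is bounded uniformly in $n$. These are standard consequences of the Russo–Seymour–Welsh and van den Berg–Kesten inequalities [18].

The paper is organized as follows. Sec. II defines the circuits and reduces $c_{\rm eff}$ to a problem on a single loop. Sec. III proves Theorem 1, with the weak-measurement calculation placed in the Appendix. Sec. IV proves Theorem 2. Sec. V proves Theorem 3 and explains why the replica argument does not extend.

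## II. The circuits and their effective central charge

### A. Setup

Each site carries a qudit $\mathbb C^D$, with basis labelled by a finite abelian group $G$. Let $|\Phi\rangle=D^{-1/2}\sum_x|xx\rangle$. The Bell basis consists of the states $(P\otimes1)|\Phi\rangle$, where $P$ runs over the $D^2$ Pauli (Weyl) operators. We ignore overall phases of Kraus operators.

A *site operation* draws a known random setting $\theta$ and applies an instrument with Kraus operators $K_{\theta,o}$. The outcome $o$ lies in a fixed finite set. A random unitary gate is the case of a single outcome. We describe a site operation by the measure $\mu$ defined by

$$\int F\,d\mu=\mathbb E_\theta\sum_oF(K_{\theta,o}).$$

We call it *admissible* if $\mu$ is invariant under transposition and under multiplication by Pauli operators on either side.

The circuit acts on a ring of $L$ qudits. One time step first applies an independent site operation to each qudit. It then draws independent fair signs $\sigma_j$ and acts on each bond $(j,j+1)$ as follows.

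| $(\sigma_j,\sigma_{j+1})$ | Action |
|---|---|
| $(+,+)$ | The qudit at $j$ moves to $j+1$. |
| $(-,-)$ | The qudit at $j+1$ moves to $j$. |
| $(+,-)$ | The two qudits are measured in the Bell basis and removed. |
| $(-,+)$ | A new pair in the state $\vert\Phi\rangle$ is placed on the two sites. |

Each old qudit is moved or measured exactly once, and each site is filled exactly once. The dynamics is local and its trajectories are pure.

We start from Bell pairs on $(1,2),(3,4),\dots$. After $T$ steps we apply a last layer of site operations and measure the same pairs of sites in the Bell basis. Let $S(L,T)$ be the Shannon entropy of all outcomes at fixed signs and settings, averaged over the signs and settings. Including them in the record would only add an exactly extensive term. We put $f(L)=\lim_{T\to\infty}S(L,T)/LT$.

### B. Reduction to a single loop

For an admissible site operation, define

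$$w_\ell=\int W\ln W\;d\mu(K_1)\cdots d\mu(K_\ell),\qquad W=|{\rm Tr}\,K_\ell\cdots K_1|^2.\tag{6}$$

**Proposition 1.** *If $w_\ell=\alpha\ell+s+o(1)$ as $\ell\to\infty$, then Eq. (1) holds with*

$$\boxed{c_{\rm eff}=\kappa\,s.}\tag{7}$$

*Suppose in addition that $\mu_\epsilon$ is a family of such operations with a bounded number of outcomes, and that each $w_\ell$ is continuous at $\epsilon=0$. Then $C(L;\epsilon)\to C(L;0)$ as $\epsilon\to0$.*

*Proof.* Draw the world lines on the square space-time lattice, with one site operation on each vertical edge. A vertex with $\sigma=+$ joins its bottom edge to its right edge and its left edge to its top edge. A vertex with $\sigma=-$ is the mirror image. This is the isotropic $O(1)$ dense loop model, in the geometry of Input 1. We call the number of vertical edges of a loop its length.

Different loops involve different qudits. At fixed signs and settings their outcomes are therefore independent, and their entropies add.

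Consider a loop of length $\ell$ that contains $k$ Bell measurements. An assignment of outcomes has probability $D^{-2k}|{\rm Tr}\,M|^2$. Here $M$ is the ordered product of the $\ell$ Kraus operators and the $k$ Pauli operators labelling the Bell outcomes, with transposes where the loop runs backward in time. The sum over the $D^{2k}$ Bell outcomes, together with the prefactor, is an average over Pauli operators. Admissibility absorbs these operators and the transposes. The mean entropy of the loop is thus

$$2k\ln D-w_\ell.\tag{8}$$

Taking $k=1$ shows that $|w_\ell|/\ell$ is bounded by a constant that depends only on $D$ and the number of outcomes.

Let $\ell\,\nu_\ell(L)$ be the probability that the loop through a given vertical edge of the infinite cylinder has length $\ell$. Every loop is finite, because a row of alternating signs cuts all world lines. Hence $\sum_\ell\ell\,\nu_\ell(L)=1$ and $\sum_\ell\nu_\ell(L)=\nu(L)$.

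We write the sum of $w_\ell$ over loops as a sum of the bounded quantity $w_\ell/\ell$ over vertical edges. The temporal boundaries then contribute $o(T)$. The density of Bell measurements is $1/4$, so

$$f(L)=\tfrac12\ln D-\sum_\ell\nu_\ell(L)\,w_\ell
=\tfrac12\ln D-\alpha-s\,\nu(L)-\sum_\ell\nu_\ell(L)\,r_\ell,\tag{9}$$

where $r_\ell=w_\ell-\alpha\ell-s\to0$.

It remains to control the last sum. Define $\nu_\ell(\infty)$ and $\nu(\infty)$ in the same way in the plane. Call a loop *narrow* if it visits fewer than $L$ columns, and *wide* otherwise. Narrow loops through a given edge on the cylinder correspond one-to-one to narrow loops through a given edge in the plane, with the same lengths and probabilities. Their contributions in the two geometries therefore agree exactly.

Let $\rho$ and $\rho'$ be the densities of wide loops on the cylinder and in the plane, so that $\rho-\rho'=\nu(L)-\nu(\infty)$. A wide loop has $\ell\ge L$, which gives $\rho,\rho'\le1/L$. In particular, $\nu(\infty)$ is the constant term in Eq. (5).

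Now take a box of side $n=\lfloor L/4\rfloor$ in the plane. The quantity $n^2\rho'$ is at most the mean number of wide loops meeting the box, which is bounded by Input 2. Thus $\rho'=O(L^{-2})$, and Eq. (5) gives $\rho=O(L^{-2})$ as well. Therefore

$$\Big|\sum_\ell[\nu_\ell(L)-\nu_\ell(\infty)]\,r_\ell\Big|\le(\rho+\rho')\sup_{\ell\ge L}|r_\ell|=o(L^{-2}).$$

It follows that $f(\infty)-f(L)=5s/(4\sqrt3L^2)+o(L^{-2})$, which is Eq. (7).

Since plane loops are finite, the first form of Eq. (9) also holds at $L=\infty$. The continuity statement follows from it by dominated convergence. ∎

## III. Flows along which $c_{\rm eff}$ increases

### A. Enlarging the group of gates

A *gate group* is a closed group $\Gamma$ of unitaries modulo phases that contains the Pauli operators and is invariant under transposition. A Haar-random gate from $\Gamma$ is an admissible site operation. A product of such gates is again Haar-random, so $w_\ell$ does not depend on $\ell$. Proposition 1 gives

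$$c_{\rm eff}(\Gamma)=\kappa\,w(\Gamma),\qquad w(\Gamma)=\int_\Gamma|{\rm Tr}\,g|^2\ln|{\rm Tr}\,g|^2\,dg.\tag{10}$$

These circuits are our fixed points. Their loops are critical percolation hulls, and a loop segment of any length carries a Haar-random element of $\Gamma$. Their conformal invariance is thus inherited from the hulls (see Ref. [19] for the square lattice), although the proofs do not use it.

Let $\Gamma\subset\Gamma'$ be gate groups. Draw each gate from $\Gamma'$ with probability $\epsilon$ and from $\Gamma$ otherwise. A product of $b$ gates is Haar-random in $\Gamma'$ as soon as one of its factors is. Merging $b$ consecutive gates on a loop is therefore an exact RG transformation,

$$1-\epsilon\;\longmapsto\;(1-\epsilon)^b.$$

The point $\epsilon=0$ is unstable and flows to the fixed point $\Gamma'$. Explicitly,

$$w_\ell=w(\Gamma')+[w(\Gamma)-w(\Gamma')](1-\epsilon)^\ell,\tag{11}$$

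so $c_{\rm UV}=\kappa w(\Gamma)$ and $c_{\rm IR}=\kappa w(\Gamma')$. Since hulls have fractal dimension $7/4$ [20], one expects the crossover to occur at $L\sim\epsilon^{-4/7}$.

For a qubit, a gate that rotates the Bloch sphere by $2\vartheta$ has $|{\rm Tr}\,g|^2=4\cos^2\vartheta$. Complex conjugation acts as conjugation by the Pauli operator $Y$, so every closed group containing the Pauli operators is a gate group.

The tetrahedral group $\Gamma_{\rm tet}$ is generated by the Pauli operators and the gate $X\to Y\to Z\to X$. On its 12 elements, $|{\rm Tr}\,g|^2$ takes the values $4,1,0$ with multiplicities $1,8,3$. The Clifford group $\Gamma_{\rm oct}$ has 12 more elements, six with value 2 and six with value 0. Hence

$$w(\Gamma_{\rm tet})=\frac{4\ln4}{12}=\tfrac23\ln2,\qquad 
w(\Gamma_{\rm oct})=\frac{4\ln4+12\ln2}{24}=\tfrac56\ln2 .$$

For Haar-random gates, the Fourier series $\ln|2\cos\vartheta|=\sum_{n\ge1}(-1)^{n-1}\cos(2n\vartheta)/n$ gives

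$$w=\frac2\pi\int_0^\pi(1-\cos4\vartheta)\ln|2\cos\vartheta|\,d\vartheta=\tfrac12 .$$

This proves Theorem 1(a).

For larger groups we use the following standard fact. If $U$ is a Clifford gate, let ${\rm Fix}\,U$ be the group of Pauli operators, modulo phases, that are preserved by conjugation with $U$.

**Lemma 2.** *Let $P$ be a uniformly random Pauli operator and $W=|{\rm Tr}\,UP|^2$. Then $\mathbb E\,W=1$ and $\mathbb E[W\ln W]=\ln|{\rm Fix}\,U|$.*

*Proof.* The first identity is the completeness of the Pauli basis. For the second, note that $W$ is the trace of conjugation by $UP$ on the space of matrices. In the Pauli basis only the elements of ${\rm Fix}\,U$ contribute, and their phases form a character of ${\rm Fix}\,U$. So $W$ equals either $0$ or $|{\rm Fix}\,U|$. ∎

### B. Switching on projective measurements

Let $p\ge5$ be prime and $D=2^{(p-1)/2}$. Choose anticommuting Hermitian Pauli operators $\gamma_j$, $j\in\mathbb Z_p$. For $p=5$ one can take $X{\otimes}1$, $Y{\otimes}1$, $Z{\otimes}X$, $Z{\otimes}Y$, $Z{\otimes}Z$. The product of all the $\gamma_j$ is a scalar. Up to a phase, every Pauli operator equals $\prod_{j\in A}\gamma_j$ for a unique subset $A\subset\mathbb Z_p$ of even size.

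The Clifford gate $(1+\gamma_j\gamma_k)/\sqrt2$ exchanges $\gamma_j$ and $\gamma_k$ up to sign, and commutes with the other $\gamma$'s. A product of such gates implements $\gamma_j\to\pm\gamma_{j+1}$. Let $\Gamma_p$ be generated by this product and the Pauli operators. It is a gate group, because a qubit Clifford gate differs from its complex conjugate by a Pauli operator.

A random $g\in\Gamma_p$ shifts the labels by a uniform $a\in\mathbb Z_p$. For $a\ne0$, the only invariant even subset is the empty one. Lemma 2 gives

$$w(\Gamma_p)=\frac1p\ln D^2=\Big(1-\frac1p\Big)\ln2.\tag{12}$$

We now perturb this fixed point. Before each gate, with probability $\epsilon$, we measure $\gamma_j$ for a uniformly random $j$.

Put $\Pi=(1+\gamma_0)/2$. The group $\Gamma_p$ permutes the $2p$ projectors $(1\pm\gamma_j)/2$ transitively. A measured site is therefore described by twice the law of $g\Pi g'$, with $g$ and $g'$ independent and uniform in $\Gamma_p$. This is admissible. If $m\ge1$ of the $\ell$ sites in Eq. (6) are measured, the integral equals

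$$2^m\,\mathbb E[W\ln W],\qquad W=|{\rm Tr}\,(\Pi g_1\Pi)\cdots(\Pi g_m\Pi)|^2,\tag{13}$$

with independent uniform $g_i$.

Each factor has the form $\Pi g\Pi=\lambda\,U\Pi$, where $U$ is a Clifford gate that commutes with $\gamma_0$:

- If $a=0$, then $g\gamma_0g^\dagger=\pm\gamma_0$ with equal probabilities. The plus sign gives $\lambda=1$ and $U=g$. The minus sign gives $\lambda=0$.
- If $a\neq0$, put $\gamma'=g\gamma_0g^\dagger=\pm\gamma_a$. Since $\gamma'g\Pi=g\Pi$, we have $\Pi g\Pi=\frac12(1+\gamma_0\gamma')g\Pi$. Thus $\lambda^2=\frac12$ and $U=(1+\gamma_0\gamma')g/\sqrt2$.

Whenever $\lambda\ne0$, the gate $U$ permutes the labels by

$$\tau_a=(0\;a)\circ(j\mapsto j+a),$$

which fixes $0$. The weight $2\lambda^2$ has mean one for each value of $a$. It therefore defines a probability law for $g$ under which $a$ is still uniform.

The range of $\Pi$ is a qudit of dimension $D/2$. Its Pauli operators are labelled by the even subsets of $\{1,\dots,p-1\}$, each identified with its complement. Multiplying $g$ on the right by a Pauli operator that commutes with $\gamma_0$ preserves $\lambda$ and $a$, and multiplies $U$ by the same operator. Lemma 2 thus applies on the range of $\Pi$, and Eq. (13) becomes

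$$-m\Big(1-\frac1p\Big)\ln2+\mathbb E\ln|{\rm Fix}(\tau_{a_1}\cdots\tau_{a_m})|.\tag{14}$$

Here the $a_i$ are independent and uniform, and the first term is the mean of $\sum_i\ln\lambda_i^2$.

The permutation $\tau_0$ is the identity, $\tau_1$ is the cycle $(1\,2\cdots p-1)$, and $\tau_2=(1\,2)\,\tau_1^2$. These generate the symmetric group $S_{p-1}$, so the product in Eq. (14) becomes uniform on $S_{p-1}$ as $m\to\infty$. Averaging over the binomial distribution of $m$ gives

$$w_\ell=-\epsilon\ell\Big(1-\frac1p\Big)\ln2+s+o(1),\qquad 
s=\frac1{(p-1)!}\sum_{\tau\in S_{p-1}}\ln|{\rm Fix}\,\tau|.\tag{15}$$

For $p=5$, the three nontrivial Pauli operators of the remaining qubit correspond to the three ways of splitting four labels into pairs. The group $S_4$ induces all six permutations of them. Hence $s=w(\Gamma_{\rm oct})=\frac56\ln2$.

In general, a permutation with $n$ cycles preserves at least $2^{n-1}$ even subsets, so $|{\rm Fix}\,\tau|\ge2^{n-2}$. The mean number of cycles is $H_{p-1}$, and so $s\ge(H_{p-1}-2)\ln2$. Together with Proposition 1, this proves Theorem 1(b). The bound exceeds Eq. (12) for every prime $p\ge11$.

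Physically, the measurements halve the dimension carried by a world line but cannot purify it further. On the surviving subspace they generate all permutations of the remaining labels, whereas the gates produced only cyclic shifts. The second effect can outweigh the first.

### C. Switching on weak measurements

We start from the same fixed point $\Gamma_p$. Before every gate we draw a uniform unit vector $n\in\mathbb R^p$ and measure $n\cdot\gamma$ weakly, with Kraus operators

$$\frac{1\pm\epsilon\,n\cdot\gamma}{\sqrt{2(1+\epsilon^2)}}.\tag{16}$$

This operation is admissible, because transposition and conjugation by $\Gamma_p$ act orthogonally on $n$. At $\epsilon=0$ it only adds a fair coin to the record, so $c_{\rm UV}=\kappa w(\Gamma_p)$.

For $0<\epsilon<1$, we prove in the Appendix that $w_\ell=\alpha\ell+s+o(1)$ with

$$s=\int_{{\rm Spin}(p-1)}|\chi|^2\ln|\chi|^2\;\ge\;\tfrac14(H_{p-1}-1)-\ln2,\tag{17}$$

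where $\chi$ is a half-spin character. Theorem 1(c) then follows from Proposition 1.

## IV. Classical inference and arbitrary sequences of fixed points

The gate flows have a classical version on the same loops. Put an independent uniform spin $x_e\in G$ on each vertical edge. Given the signs, each horizontal edge joins two vertical edges $e$ and $e'$. We record $x_{e'}-Ax_e$, where $A$ is a known random automorphism of $G$. It is drawn uniformly from a group $\Lambda'$ with probability $\epsilon$, and uniformly from a subgroup $\Lambda$ otherwise.

On a loop of length $\ell$, the record is the image of a uniform element of $G^\ell$ under a homomorphism. Its kernel is isomorphic to $\ker(M-1)$, where $M$ is the product of the $A^{\pm1}$ around the loop. The entropy of the loop is therefore $\ell\ln|G|-\ln|\ker(M-1)|$.

The proof of Proposition 1 now applies with $w_\ell=\mathbb E\ln|\ker(M-1)|$, and Eq. (11) holds as before. The fixed points have

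$$c_{\rm eff}(\Lambda)=\frac{\kappa}{|\Lambda|}\sum_{A\in\Lambda}\ln|\ker(A-1)|.\tag{18}$$

For example, take four-state spins, $G=\mathbb F_2^2$. The flow from the subgroup of order three to the full group $GL_2(\mathbb F_2)$ has exactly the values in Eq. (4).

*Proof of Theorem 2.* Let $r$ be an odd prime, let $q\not\equiv1\pmod r$ be prime, and take $G=\mathbb F_q^r$. For $\Lambda\subset GL_r(\mathbb F_q)$, let $d(\Lambda)$ be the mean of $\dim\ker(A-1)$. The classical model has $c_{\rm eff}=\kappa\,d(\Lambda)\ln q$.

For the circuit, use the gate group generated by the Pauli operators and the gates $|x\rangle\mapsto|Ax\rangle$ with $A\in\Lambda$. Such a gate acts on Pauli operators as $A\oplus(A^{-1})^{\mathsf T}$. By Lemma 2, the circuit has twice the classical value. In both settings, $c_{\rm eff}$ adds under products of models on the same loops.

Consider three groups $\Lambda_0\subset\Lambda_1\subset\Lambda_2$. The group $\Lambda_0$ consists of the nonzero scalar multiples of cyclic shifts of the coordinates. The group $\Lambda_1$ consists of the nonzero scalar multiples of all coordinate permutations. Finally, $\Lambda_2=GL_r(\mathbb F_q)$. We claim that

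$$d(\Lambda_0)\le\frac2{q-1},\qquad\frac{H_r}{q-1}\le d(\Lambda_1)\le\frac r{q-1},\qquad d(\Lambda_2)\le\frac1{q-1}.\tag{19}$$

If $A=\zeta\tau$ with $\zeta$ a scalar and $\tau$ a permutation, then $\dim\ker(A-1)$ counts the cycles of $\tau$ whose length $n$ satisfies $\zeta^n=1$. For $\Lambda_0$ only $\zeta=1$ contributes, and the mean number of cycles is $2-1/r$. For $\Lambda_1$, a cycle of length $n$ contributes for at least one and at most $n$ values of $\zeta$.

The group $\Lambda_2$ has two orbits on $G$, so the mean of $|\ker(A-1)|$ is 2 by Burnside's lemma. The last bound in Eq. (19) then follows from $q^d-1\ge d(q-1)$.

Let $\delta$ be the value of $c_{\rm eff}$ for $\Lambda_1$. By Eq. (19), $\delta\le2\kappa r\ln q/(q-1)$, and the values for $\Lambda_0$ and $\Lambda_2$ are at most $2\delta/H_r$.

For each $j=0,\dots,k$, take $\lceil c_j/\delta\rceil$ factors. At stage $i$, give these factors the group $\Lambda_0$ if $i<j$, the group $\Lambda_1$ if $i=j$, and the group $\Lambda_2$ if $i>j$. The product groups increase with $i$, so each stage flows to the next. At stage $i$,

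$$0\le c_{\rm eff}-c_i\le\delta+\frac2{H_r}\sum_j(c_j+\delta).$$

Choosing first $r$ and then $q$ large makes the right-hand side smaller than $\eta$. ∎

## V. The effective boundary entropy and the replica limit

*Proof of Theorem 3.* Take a ring of $L$ sites with two qudits each, and a Bell pair on every bond. This is the ground state of a gapped dimer chain. On each site, apply the site operation to one qudit and then measure both qudits in the Bell basis. The whole ring is a single loop, so Eq. (8) gives

$$S(L)=2L\ln D-w_L.\tag{20}$$

Comparison with Eq. (2) yields $s_{\rm eff}=s=c_{\rm eff}/\kappa$ at both ends of each flow. ∎

For the flow in Eq. (4),

$$S(L)=\big[2L-\tfrac56+\tfrac16(1-\epsilon)^L\big]\ln2 .$$

This is strictly convex in $L$, whereas the record entropy is concave in the settings of Refs. [7,8].

The ring also shows why monotonicity at integer replica number does not carry over to $R\to1$. At a gate fixed point, the averaged sum of the $R$-th powers of the outcome probabilities is $D^{2L(1-R)}g_\Gamma(R)$, where

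$$g_\Gamma(R)=\int_\Gamma|{\rm Tr}\,g|^{2R}\,dg .$$

For positive integer $R$, this is the dimension of the commutant of $\{g^{\otimes R}\}$, also known as the frame potential [21]. It cannot increase when the group grows, in agreement with the ordinary $g$-theorem. For the two qubit groups and any real $R>0$, however,

$$g_{\rm tet}(R)-g_{\rm oct}(R)=\frac{(2^R-2)(2^R-4)}{24}.\tag{21}$$

The zero at $R=2$ occurs because both groups are unitary 2-designs. The difference is positive at every integer $R\ge3$, but its slope at $R=1$ is negative.

We can also identify the step of Refs. [7,8] that fails in the bulk. Their argument rests on the sign of a two-point function. Up to a positive factor, it is the mixed derivative of the record entropy with respect to the couplings at two distinct points, and in their setting it equals minus an averaged square. If we let $\epsilon$ depend on the edge in a gate flow, the argument for Eq. (11) gives, for $e\neq e'$ and at uniform $\epsilon$,

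$$\frac{\partial^2S}{\partial\epsilon_e\,\partial\epsilon_{e'}}
=[w(\Gamma')-w(\Gamma)]\;\mathbb E\big[\mathbf 1\{e,e'\text{ lie on the same loop}\}\,(1-\epsilon)^{\ell-2}\big],\tag{22}$$

where $\ell$ is the length of that loop. When $w(\Gamma')>w(\Gamma)$, this has the opposite sign for every pair of edges that a loop can join.

## VI. Discussion and Outlook

We have shown that locality and the Born rule do not make $c_{\rm eff}$ or $g_{\rm eff}$ monotonic under RG flow. The failure occurs for qubits, for four-state classical spins, and for flows driven only by the strength of a weak quantum measurement. With unrestricted local dimension, the attainable pairs $(c_{\rm UV},c_{\rm IR})$ are dense in the positive quadrant. A comparison of effective central charges therefore cannot, by itself, exclude a flow between two monitored critical points.

Our examples have two limitations. First, their ultraviolet fixed points are already measured. They leave open whether $c_{\rm eff}\le c$ holds for every measurement-induced flow out of an unmeasured unitary critical point, including flows not of the form treated in Ref. [7]. Second, they rely on noiseless Bell pairs and Bell measurements, and we expect the fixed points to have further relevant directions. A theorem restricted to flows that end at generic transitions is not excluded.

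It also remains open whether some other quantity decreases along all Born-rule flows. Our examples do not form a cycle, since in each of them either the dimension carried by a world line drops or its group grows. Any such quantity would have to rank the tetrahedral circuit above the Clifford circuit, which $c_{\rm eff}$ does not.

## Appendix: Weak measurements

Here we prove Eq. (17). Fix $0<\epsilon<1$. Put $K_n=(1+\epsilon\,n\cdot\gamma)/\sqrt{1+\epsilon^2}$ and $B_\ell=K_{n_\ell}\cdots K_{n_1}$, with independent uniform unit vectors $n_i$.

The group ${\rm Spin}(p)$, generated by the operators $e^{t\gamma_j\gamma_k}$ with $j\neq k$, contains $\Gamma_p$ up to phases and acts on $n$ by rotations. We can therefore move all gates to the left, which gives

$$w_\ell=-\ell\ln2+\mathbb E[W\ln W],\qquad W=|{\rm Tr}\,gB_\ell|^2,$$

with $g$ uniform in $\Gamma_p$ and independent of $B_\ell$.

The operators $\gamma_j$ and $\gamma_j\gamma_k$ ($j\neq k$) span the Lie algebra $\mathfrak{so}(p,1)$. By the Cartan decomposition,

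$$B_\ell=\sqrt{N_\ell}\,X_\ell,\qquad X_\ell=V(1+v\cdot\gamma)^{1/2},$$

where $N_\ell={\rm Tr}(B_\ell^\dagger B_\ell)/D$, $V\in{\rm Spin}(p)$ and $|v|<1$. Since $\mathbb E\,K_n^2=1$, the weight $N_\ell$ has mean one. Let $\tilde{\mathbb E}$ denote expectation with this Born weight. The mean of $|{\rm Tr}\,gX_\ell|^2$ over $g$ is also one, so

$$w_\ell=-\ell\ln2+I_\ell+\tilde{\mathbb E}\,\varphi(X_\ell),\tag{A1}$$

where

$$I_\ell=\tilde{\mathbb E}\ln N_\ell,\qquad\varphi(X)=\mathbb E_g\big[|{\rm Tr}\,gX|^2\ln|{\rm Tr}\,gX|^2\big].$$

### 1. Approach to rank $D/2$

The matrix $B_\ell^\dagger B_\ell$ has eigenvalues $N_\ell(1\pm|v|)$, each with multiplicity $D/2$. Multiplicativity of the determinant gives

$$\tilde{\mathbb E}\sqrt{1-|v|^2}=\mathbb E\,|\det B_\ell|^{2/D}=\Big(\frac{1-\epsilon^2}{1+\epsilon^2}\Big)^\ell.\tag{A2}$$

Thus $|v|\to1$ in Born probability.

### 2. The normalization term

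Write $B_{\ell+m}=B'B$, where $B$ and $B'$ are independent products of lengths $\ell$ and $m$. Put $BB^\dagger=N(1+y\cdot\gamma)$ and $B'^\dagger B'=N'(1+y'\cdot\gamma)$. Then $N_{\ell+m}=NN'(1+y\cdot y')$.

Under the weight $NN'$, the vectors $y$ and $y'$ are independent and isotropic. Hence $1+y\cdot y'$ has conditional mean one given either $B$ or $B'$. It follows that

$$I_{\ell+m}-I_\ell-I_m=\mathbb E\big[NN'(1+y\cdot y')\ln(1+y\cdot y')\big].$$

The right-hand side is bounded. By Eq. (A2), as $\ell,m\to\infty$ it tends to

$$J=\mathbb E[(1+z)\ln(1+z)],$$

where $z$ is one coordinate of a uniform unit vector in $\mathbb R^p$.

Put $b_\ell=I_\ell+J$ and $\Delta_\ell=\sup_{m,m'\ge\ell}|b_{m+m'}-b_m-b_{m'}|$, so that $\Delta_\ell\to0$. Since $\Delta_1$ is finite, the limit $\beta=\lim b_\ell/\ell$ exists. We also have $|b_{k\ell}-kb_\ell|\le k\Delta_\ell$. Dividing by $k$ and letting $k\to\infty$ gives $|b_\ell-\beta\ell|\le\Delta_\ell$. Therefore

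$$I_\ell=\beta\ell-J+o(1).\tag{A3}$$

### 3. The trace term

Under the Born weight, $X_\ell$ is a Markov chain. Its step is $X\mapsto K_nX/\sqrt h$, where $n$ is drawn with density $h={\rm Tr}(X^\dagger K_n^2X)/D$. Because $\epsilon<1$, this density is bounded away from zero. The transition operator $\mathcal P$ therefore extends to the compact set of matrices $V(1+v\cdot\gamma)^{1/2}$ with $|v|\le1$, and it preserves continuous functions there.

On the boundary of this set, $X=\sqrt2\,V\Pi_u$, with $|u|=1$ and $\Pi_u=(1+u\cdot\gamma)/2$. Define $n'$ by $n'\cdot\gamma=V^\dagger(n\cdot\gamma)V$. Then

$$K_nV\Pi_u\propto V\big[1+\epsilon(n'\cdot\gamma)(u\cdot\gamma)\big]\Pi_u .$$

The bracket is a positive multiple of an element $\xi\in{\rm Spin}(p)$. The density of $n'$ is $1+2\epsilon\,n'\cdot u/(1+\epsilon^2)$, which does not depend on $V$. So on the boundary $u$ stays fixed, while $V$ performs a random walk $V\mapsto V\xi$ with independent steps.

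The support of $\xi$ contains $e^{t(u'\cdot\gamma)(u\cdot\gamma)}$ for all unit vectors $u'\perp u$ and all small $t$. These elements include the identity and generate ${\rm Spin}(p)$. The Kawada–Itô theorem [22] states that a random walk on a compact group converges in law to Haar measure if the support of its step contains the identity and generates a dense subgroup. Hence, on the boundary,

$$\mathcal P^m\varphi\;\longrightarrow\;\bar\varphi=\int_{{\rm Spin}(p)}F\ln F\,dV,\qquad F=2|{\rm Tr}\,V\Pi_u|^2 .$$

The limit does not depend on $u$. The convergence is uniform, since the translates and conjugates of a continuous function form a compact family.

For fixed $m$, the function $\mathcal P^m\varphi$ is continuous, and $X_\ell$ approaches the boundary by Eq. (A2). Letting first $\ell\to\infty$ and then $m\to\infty$ in $\tilde{\mathbb E}\,\varphi(X_{\ell+m})=\tilde{\mathbb E}\,\mathcal P^m\varphi(X_\ell)$ shows that $\tilde{\mathbb E}\,\varphi(X_\ell)\to\bar\varphi$.

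To evaluate $\bar\varphi$, write

$$V=\big[\cos\tfrac\vartheta2+\sin\tfrac\vartheta2\,(u'\cdot\gamma)(u\cdot\gamma)\big]V_0 .$$

Here $\vartheta$ is the angle between $u$ and its image under $V$, the unit vector $u'$ is perpendicular to $u$, and $V_0$ lies in the stabilizer ${\rm Spin}(p-1)$ of $u$. For Haar-random $V$, the element $V_0$ is Haar-random and independent of $\vartheta$, and $\cos\vartheta$ has the law of $z$.

The element $V_0$ commutes with $\Pi_u$, and $\Pi_u(u'\cdot\gamma)\Pi_u=0$. Thus $F=(1+\cos\vartheta)|\chi(V_0)|^2$, where $\chi$ is the character of the irreducible half-spin representation on the range of $\Pi_u$. Both factors have mean one, so

$$\bar\varphi=J+\int_{{\rm Spin}(p-1)}|\chi|^2\ln|\chi|^2.\tag{A4}$$

When Eqs. (A3) and (A4) are inserted into Eq. (A1), the two terms $J$ cancel. This proves the equality in Eq. (17).

### 4. The lower bound

Jensen's inequality for the probability density $|\chi|^2$ gives $s\ge-2\ln\mathbb E|\chi|$. Let $O\in SO(p-1)$ be the image of $V_0$, with rotation angles $\vartheta_j$. The half-spin characters are

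$$\tfrac12\Big[\prod_j2\cos\tfrac{\vartheta_j}2\pm\prod_j2i\sin\tfrac{\vartheta_j}2\Big].$$

Hence $2|\chi|\le\det(1+O)^{1/2}+\det(1-O)^{1/2}$. Since $-O$ has the same law as $O$, we get $\mathbb E|\chi|\le\mathbb E\det(1-O)^{1/2}$.

By Ref. [23], $\det(1-O)$ has the law of $2\prod_{k=2}^{p-1}(1-z_k)$. Here the $z_k$ are independent, and $z_k$ is one coordinate of a uniform unit vector in $\mathbb R^k$. Each $z_k$ is symmetric with $\mathbb E z_k^2=1/k$. The inequality $\frac12(\sqrt{1-x}+\sqrt{1+x})\le1-x^2/8$ then gives

$$\mathbb E|\chi|\le\sqrt2\prod_{k=2}^{p-1}\Big(1-\frac1{8k}\Big)\le\sqrt2\,e^{-(H_{p-1}-1)/8}.$$

This yields the inequality in Eq. (17). ∎
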